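# Smaller Submodels Can Train Faster: Acceleration from Masks Alone in Resource-Adaptive Federated Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In resource-adaptive federated learning, each client trains part of the model and the server substitutes stored updates for the missing ones. Existing convergence bounds treat the resulting staleness as a cost. We ask whether the mask policy alone can make such training faster than full-model training.

For smooth strongly convex problems with condition number $\kappa$ and $N\ge\kappa$ clients, it can. Assign regions at random, keep each assignment for two rounds, and let the server take a constant step along the plain average of its stored updates. With exact submodel gradients and submodels containing a $\Theta(1/\sqrt\kappa)$ fraction of the regions, this method converges in $O(\sqrt\kappa\log(1/\varepsilon))$ rounds. This is Nesterov's optimal rate, obtained with no momentum term and under arbitrary data heterogeneity.

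We also show that *RAM-Fed* needs $\Omega(\kappa)$ rounds under every mask sequence, although only $O(\sqrt\kappa\log(1/\varepsilon))$ of them have to involve a client. Further lower bounds show that acceleration of the plain average requires low coverage and, for balanced masks, $N=\Omega(\kappa)$ clients.

## KEYWORDS

Federated learning, Submodels, Stale updates, Acceleration

## 1 INTRODUCTION

Devices in cross-device federated learning often cannot train a whole model. Wang et al. [1] let each device train an arbitrary, changing set of neuron regions. Their algorithm *RAM-Fed* stores the last update of every client on every region, and keeps moving a region even when nobody trains it.

Their theory favors high coverage and low staleness. Yet on their text task, *RAM-Fed* with small submodels outperforms full-model *FedAvg*, and they suggest that stale gradients may be responsible. This raises the question studied here: **with a constant step size and no momentum, can the choice of masks alone beat full-model training, and by how much?**

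Three difficulties arise. (1) **The heavy-ball barrier.** Refreshing the memory at random produces heavy-ball momentum on average, and heavy ball does not accelerate on general smooth strongly convex functions [11]. (2) **Self-influence.** Our remedy asks a client for the same region twice in a row. The second model depends on the first report, so the second report is not an unbiased sample. (3) **Long steps on stale data.** Acceleration needs a step about $\sqrt\kappa$ times the stability limit of gradient descent, taken along heterogeneous gradients that are about $\sqrt\kappa$ rounds old.

Our contributions are as follows, with rates stated for exact submodel gradients.

- We propose *RAS-Fed* (resource-adaptive, with sticky masks), in which two-round assignments generate Nesterov's recursion. With mask density about $2p$, it needs $O((\kappa p+1/p)\log(1/\varepsilon))$ rounds. The analysis also covers sampling noise and mask-induced noise.
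- We show that the non-trained rounds of unmodified *RAM-Fed* perform Nesterov's extrapolation exactly. This gives $O(\sqrt\kappa\log(1/\varepsilon))$ communication rounds.
- We prove lower bounds for every mask sequence and step size. *RAM-Fed* needs $\Omega(\kappa)$ rounds in total. The plain average needs $\Omega(\kappa\Gamma^*/N)$ rounds, where $\Gamma^*$ is the minimum coverage rate.
- We show that the requirement $N\ge\kappa$ has the right order for balanced masks.

In summary, shrinking the submodels by a given factor divides the number of rounds by the same factor, until the first-order limit $\sqrt\kappa$ is reached.

## 2 RELATED WORK

Training under arbitrary masks is analyzed in [1, 2], with bounds that improve as coverage grows. Server memory comes from MIFA [3] and FedVARP [4], the federated forms of SAG [5] and SAGA [6]. The worst-case guarantees for these methods, including minibatch and deterministic variants [7, 8], do not go below order $\kappa$ iterations.

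Among momentum-free methods, the silver step-size schedule needs about $\kappa^{0.786}$ iterations [13]. Randomization can beat the silver exponent [14], and it gives $\sqrt\kappa$ for separable functions [22]. With explicit momentum, variance-reduced methods reach $\sqrt\kappa$ rounds [15–17], and Katyusha [15] does so for every $N$. To our knowledge, Theorem 1 is the first to reach this rate on general smooth strongly convex problems with a constant step along a plain average of stored gradients.

Several ideas are borrowed. Mitliagkas et al. [9] observed that random staleness acts like heavy-ball momentum in expectation (see also [10]). Shi et al. [12] identified the gradient correction as the term separating Nesterov's method from heavy ball. GlueFL [18] reselects recent clients in order to save bandwidth. Our second-moment calculation is the discrete Skorokhod isometry [21], and Lemma 4 is a version of the finite-sum lower bound in [20].

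## 3 PRELIMINARIES

The $N$ clients minimize
$$F(\theta)=\frac1N\sum_{n=1}^N F_n(\theta).$$
The model consists of $K$ regions, and a superscript $i$ denotes restriction to region $i$. In round $q$, client $n$ has a mask $m_{q,n}\in\{0,1\}^K$. Let $N_q^i$ be the set of clients training region $i$, and let $\Gamma_q^i=|N_q^i|$. The minimum coverage rate $\Gamma^*$ is the smallest nonzero $\Gamma_q^i$.

Clients take one local step, possibly on a minibatch, and report $\Delta^i_{q,n}$ for each assigned region. There is no compression. A bar denotes an average over all $N$ clients.

**Definition 1.** *Memory rules.* The server keeps a table with $u_{1,n}=0$ and updates
$$\theta^i_{q+1}=\theta^i_q-\gamma v^i_q,\qquad v^i_q=\bar u^i_q+\omega^i_q\sum_{n\in N^i_q}(\Delta^i_{q,n}-u^i_{q,n}).\tag{1}$$
It then overwrites the entries that were reported. *RAM-Fed* uses $\omega_q^i=1/\Gamma_q^i$, and $v_q^i=\bar u_q^i$ if nobody reports. The *equal-weight rule* uses $\omega^i_q=1/N$, so that $v_q=\bar u_{q+1}$.

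**Assumption 1.** *Mask-induced noise.* Let $G_{q,n}=\nabla F_n(\theta_q)+\xi_{q,n}$ be the full stochastic gradient for the sample of client $n$. On assigned regions, $\Delta_{q,n}=G_{q,n}+\epsilon_{q,n}$. The error $\epsilon_{q,n}$ depends only on $\theta_q$ and that client's sample and mask, and $\|\epsilon_{q,n}\|\le b$ for every mask.

We have $b=0$ if unassigned regions are frozen rather than removed, if the losses are separable across regions, or if $K=1$. If unassigned regions are set to zero, as in [1], then $b$ bounds the resulting gradient error.

## 4 ALGORITHM DESIGN

### 4.1 RAS-Fed Algorithm

*RAS-Fed* combines the equal-weight rule with masks that last two rounds.

> **Algorithm 1: RAS-Fed**
>
> **Initialize:** $\theta_1$, $u_{1,n}=0$, $\chi_{0,n}=0$.
>
> **For** $q=1,\dots,Q$:
> 1. Draw fresh independent coins $\chi^i_{q,n}\sim\mathrm{Bernoulli}(p)$ for all $n$ and $i$.
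> 2. Set $m^i_{q,n}=\max\{\chi^i_{q,n},\chi^i_{q-1,n}\}$.
> 3. Set $u^i_{q+1,n}=\Delta^i_{q,n}$ if $m^i_{q,n}=1$, and $u^i_{q+1,n}=u^i_{q,n}$ otherwise.
> 4. Set $\theta_{q+1}=\theta_q-\gamma\bar u_{q+1}$.

To see the idea, write $g_q=\nabla F(\theta_q)$ and $\beta=1-p$. The entries in their second round change the table average by roughly $p(g_q-g_{q-1})$. The new coins then replace a fraction $p$ of the table. Hence
$$\bar u_{q+1}\approx\beta\bar u_q+p\,[\,g_q+\beta(g_q-g_{q-1})\,].$$
This is Nesterov's recursion, and the second round supplies its gradient correction. Lemma 2 makes the approximation precise.

### 4.2 RAM-Fed with Resting Masks

Here the server rule of [1] is unchanged. Let $H\ge4$ divide $N$, and group the rounds into cycles of length $H$.

- In the first round of a cycle, each region is assigned to a fresh uniformly random set of $N/H$ clients.
- In the other $H-1$ rounds, no region is trained.

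The non-trained rounds need no communication. The server can perform all $H-1$ of them in one vector operation.

## 5 CONVERGENCE ANALYSIS

**Assumption 2.** *Smoothness and convexity.* Each $F_n$ is convex with an $L$-Lipschitz gradient. The average $F$ is $\mu$-strongly convex with minimizer $\theta^*$, and $\kappa=L/\mu$.

**Assumption 3.** *Bounded variance.* Given the history $\mathcal F_q$ before round $q$, the samples are independent across clients and independent of the new masks. The noise $\xi_{q,n}$ has conditional mean zero, and $\mathbb E[\|\xi^i_{q,n}\|^2\mid\mathcal F_q]\le\sigma_i^2$. We put $\sigma^2=\sum_i\sigma_i^2$.

No bound on data heterogeneity is assumed. We write
$$f=F-F(\theta^*),\qquad \delta^2=\frac1N\sum_n\|\nabla F_n(\theta^*)\|^2,\qquad \mathcal E=f(\theta_1)+\frac{\delta^2}{\mu N}.$$

Both algorithms reduce to one recursion. For parameters $\alpha>0$ and $1/N\le p\le1/4$, put
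$$\beta=1-p,\quad \Gamma=pN,\quad \rho=\frac{\alpha\mu}{24p},\quad \ell=\frac{\alpha L}{\Gamma},\quad \mathcal S[X]=\sum_{q=1}^Q(1-\rho)^{Q-q}X_q,$$
$$f_q=\mathbb Ef(\theta_q),\qquad A_q=2Lf_q+\sigma^2+Kb^2,\qquad \Sigma=\mathcal S[A]+\frac{(1-\rho)^Q\delta^2}{p}.$$

**Definition 2.** *Perturbed Nesterov sequence.* An adapted sequence $\theta_q=x_q+d_q$ is a perturbed Nesterov sequence with constant $C_1$ if $d_1\in\{0,\alpha g_1\}$ and
$$x_{q+1}=\theta_q-\alpha g_q,\qquad d_{q+1}=\beta(d_q-\alpha g_q)-\alpha e_q.\tag{2}$$
The error must split into square-integrable parts $e_q=e^0_q+e^1_q+e^2_q$ with $\mathbb E[e^0_q\mid\mathcal F_q]=0$, $e^1_1=0$, $\mathbb E[e^1_q\mid\mathcal F_{q-1}]=0$, and
$$\mathcal S\big[\mathbb E\|e^0\|^2+\mathbb E\|e^1\|^2\big]\le\frac{C_1\Sigma}{\Gamma},\qquad \mathcal S\big[\mathbb E\|e^2\|^2\big]\le C_1\Big(\ell^2\Sigma+\frac{Kb^2}{\rho}\Big).\tag{3}$$

**Lemma 1.** *Convergence under perturbation. Let Assumption 2 hold and $N\ge\kappa$. There are $c,C>0$, depending only on $C_1$, such that if $\alpha\le c\min\{1/L,\,p^2/\mu\}$, every such sequence satisfies*
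$$\mu\,\mathbb E\|\theta_{Q+1}-\theta^*\|^2\le C\Big(e^{-\rho Q}\mathcal E+\frac{\alpha\sigma^2}{p\Gamma}+\frac{Kb^2}{\mu}\Big).$$

### 5.1 Convergence analysis of RAS-Fed

**Lemma 2.** *Sticky masks generate Nesterov's recursion. Let all assumptions hold, and put $\alpha=\gamma p$. There are absolute constants $c_0,C_1>0$ such that, if $\alpha\le c_0\min\{1/L,\,p^2/\mu\}$, the iterates of RAS-Fed form a perturbed Nesterov sequence with constant $C_1$.*

The key point is that self-influence causes a squared bias of order $\Gamma^{-2}$, whereas the variance has order $\Gamma^{-1}$. Lemmas 1 and 2 give the main result.

**Theorem 1.** *Let all assumptions hold, with $N\ge\kappa$ and $1/N\le p\le1/4$. There are absolute constants $c,C>0$ such that, if*
$$0<\gamma\le\gamma_{\max}:=c\min\Big\{\frac1{pL},\frac p\mu\Big\},$$
*then for all $Q\ge1$, RAS-Fed satisfies*
$$\mu\,\mathbb E\|\theta_{Q+1}-\theta^*\|^2\le C\Big(e^{-\gamma\mu Q/24}\mathcal E+\frac{\gamma\sigma^2}{pN}+\frac{Kb^2}{\mu}\Big).$$

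**Corollary 1.** *Let also $\sigma=b=0$ and $\gamma=\gamma_{\max}$. For $\varepsilon\le1/2$, we have $\mu\mathbb E\|\theta_{Q+1}-\theta^*\|^2\le\varepsilon\mathcal E$ after*
$$Q=O\big((\kappa p+1/p)\log(1/\varepsilon)\big)$$
*rounds. For $\kappa\ge16$ and $p=\kappa^{-1/2}$, this is $O(\sqrt\kappa\log(1/\varepsilon))$. Each client then trains each region $O(\log(1/\varepsilon))$ times in expectation.*

**Remark 1.** *Optimality.* By [19, Theorem 2.1.13], there is a quadratic on $\ell_2$ with condition number $\kappa$ on which every method that moves in the span of past gradients satisfies
$$\|\theta_{Q+1}-\theta^*\|\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{Q}\|\theta_1-\theta^*\|.$$
Give this function to all clients, with $K=1$. Then no such method, with or without momentum, improves on the order $\sqrt\kappa\log(1/\varepsilon)$.

**Remark 2.** *Impact of sampling noise and data heterogeneity.* Put $Z=\max\{2,\mu\Gamma Q\mathcal E/\sigma^2\}$ and $\gamma=\min\{\gamma_{\max},24\ln Z/(\mu Q)\}$. The bound becomes
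$$O\Big(e^{-\gamma_{\max}\mu Q/24}\mathcal E+\frac{\sigma^2\ln Z}{\mu\Gamma Q}+\frac{Kb^2}{\mu}\Big).$$
Coverage therefore still gives a linear speedup in the noise term. Heterogeneity enters only the exponentially decaying term.

**Remark 3.** *Impact of mask-induced noise.* The floor $Kb^2/\mu$ is not amplified by the long step or by staleness. Under heavy pruning, however, $b$ itself can be large.

### 5.2 Convergence analysis of RAM-Fed

**Lemma 3.** *Non-trained rounds perform the extrapolation. Let all assumptions hold, and put $p=1/H$ and $\alpha=\gamma\le p^2/\mu$. Under resting masks, the models of RAM-Fed at the starts of the cycles form a perturbed Nesterov sequence with an absolute constant.*

Combining this with Lemma 1 gives the following.

**Theorem 2.** *Let all assumptions hold and $N\ge\kappa$. There are absolute constants $c,C>0$ such that, if $\gamma\le c\min\{1/L,\,1/(\mu H^2)\}$, RAM-Fed with resting masks satisfies, after $k$ cycles,*
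$$\mu\,\mathbb E\|\theta_{kH+1}-\theta^*\|^2\le C\Big(e^{-\gamma\mu Hk/24}\mathcal E+\frac{\gamma H^2\sigma^2}{N}+\frac{Kb^2}{\mu}\Big).$$

**Corollary 2.** *If $\sigma=b=0$ and $H=\Theta(\sqrt\kappa)$, then RAM-Fed with a step size $\Theta(1/L)$ reaches error $\varepsilon\mathcal E$ in $O(\sqrt\kappa\log(1/\varepsilon))$ communication rounds.*

## 6 IMPACT OF KEY FACTORS

The instances in this section are diagonal quadratics with exact gradients. Thus $\sigma=b=0$ even when unassigned regions are set to zero.

### 6.1 Impact of the aggregation weight and the minimum coverage rate

**Theorem 3.** *For every $N$, $Q$ and $\kappa>1$, there is an instance with identical clients on which the following holds for every step size and every mask sequence. Put $s=1$ for RAM-Fed and $s=\Gamma^*/N$ for the equal-weight rule. If $Q\le s(\kappa-1)/24$, then*
$$\|\theta_{Q+1}-\theta^*\|^2\ge\tfrac18\|\theta_1-\theta^*\|^2.$$

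The masks may be chosen with full knowledge of the instance.

**Remark 4.** The extra weight that *RAM-Fed* gives to fresh updates rules out acceleration in total rounds. To need only $o(\kappa)$ communication rounds, it must leave almost all rounds non-trained, as resting masks do.

**Remark 5.** For the equal-weight rule, a large $\Gamma^*$ forces slow convergence. By a Chernoff bound, *RAS-Fed* has $\Gamma^*\ge pN/2$ with probability at least $1-KQe^{-pN/8}$. For $p\ge\kappa^{-1/2}$, no mask sequence with that coverage improves on Corollary 1 by more than the logarithmic factor.

### 6.2 Impact of the number of clients

**Lemma 4.** *If $\kappa\ge9N$, there is an instance on which either rule needs $\sum_q\Gamma_q^1\ge\sqrt{N\kappa}/6$ to bring the squared error below $1/8$ of its initial value.*

**Corollary 3.** *Let $\kappa\ge9N$. Consider the equal-weight rule with a mask policy whose nonzero coverages all lie in a fixed interval $[\Gamma_0,M\Gamma_0]$. If after $Q$ rounds the squared error is below $1/8$ of its initial value on every instance, then*
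$$Q^2\ge\frac{\kappa-1}{144M}\sqrt{\frac\kappa N}.$$

Indeed, Theorem 3 gives $Q\ge\Gamma_0(\kappa-1)/(24N)$, Lemma 4 gives $Q\ge\sqrt{N\kappa}/(6M\Gamma_0)$, and we multiply the two. For balanced masks, meaning $M=O(1)$, reaching $Q=O(\sqrt\kappa)$ therefore requires $N=\Omega(\kappa)$.

## 7 CONCLUSION

With enough clients, the mask policy alone turns the plain average of stored updates into an optimally accelerated method. *RAM-Fed* cannot be accelerated in total rounds, but its non-trained rounds give the optimal number of communications.

These results concern convex losses with one local step, so they do not explain the neural-network experiments of [1]. We have not determined the best rate for $N\ll\kappa$, or proved that one-round masks fail at finite $N$.

## A SUPPLEMENT

The symbol $\lesssim$ hides an absolute constant that does not depend on $c$ or $c_0$. Since $\alpha\mu\le p^2$, we have $\rho\le p/24$. For a nonnegative sequence with $X_0=0$, replacing $X_q$ by $X_{q-1}$ therefore increases $\mathcal S[X]$ by a factor of at most 2.

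### A.1 Part One: Proof of Lemma 1

Take $c\le1/5$. Dropping the index $q$, define
$$y=p(x-\theta^*)+d=p(\theta-\theta^*)+\beta d,\qquad z=y+\beta d,\qquad a=\beta+\beta^2,$$
$$V=af(x)+\frac{\|y\|^2+\|d\|^2}{2\alpha},\qquad W=pf(\theta)+\frac{p\|d\|^2}{2\alpha}.$$

**One step.** By (2), $y_+=y-\alpha(g+e)$ and $d_+=\beta d-\alpha(\beta g+e)$. The quadratic part of $V$ changes by
$$-p\langle g,\theta-\theta^*\rangle-a\langle g,d\rangle-\langle e,z\rangle-\frac{1-\beta^2}{2\alpha}\|d\|^2+\frac\alpha2\|g+e\|^2+\frac\alpha2\|\beta g+e\|^2.$$
Convexity gives $\langle g,\theta-\theta^*\rangle\ge f(\theta)$ and $\langle g,d\rangle\ge f(\theta)-f(x)$. Smoothness gives $f(x_+)\le f(\theta)-0.9\alpha\|g\|^2$. The last two terms of the display total at most $\frac34\alpha(1+\beta^2)\|g\|^2+3\alpha\|e\|^2$.

For $\beta\ge3/4$ we have $\frac34(1+\beta^2)\le0.9a$, and also $1-\beta^2\ge p$. Hence
$$V_+\le V-W-\langle e,z\rangle+3\alpha\|e\|^2.\tag{4}$$

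**Comparisons.** Smoothness gives $\|g\|^2\le2Lf(\theta)$, and so $f(x)\le2f(\theta)+L\|d\|^2$. Strong convexity gives
$$\|y\|^2\le\frac{4p^2}{\mu}f(\theta)+2\|d\|^2,\qquad \|z\|^2\le\frac{4p^2}{\mu}f(\theta)+8\|d\|^2.$$
Using $p(\theta-\theta^*)=y-\beta d$, $\alpha L\le1/5$ and $\alpha\mu\le p^2$, we obtain
$$\frac{p^2}{4\alpha}\|\theta-\theta^*\|^2\le V\le\frac{6p}{\alpha\mu}W=\frac{W}{4\rho},\qquad \|z\|^2\le\frac{16p}{\mu}W.\tag{5}$$

**The inner product.** First, $\mathbb E\langle e^0_q,z_q\rangle=0$. Second, for $q\ge2$ the vector $z_q+(1+\beta)\alpha e_{q-1}$ is $\mathcal F_{q-1}$-measurable. With $e_0=0$, this gives for all $q$
$$-\mathbb E\langle e^1_q,z_q\rangle=(1+\beta)\alpha\,\mathbb E\langle e^1_q,e_{q-1}\rangle\le\alpha\mathbb E\|e^1_q\|^2+\alpha\mathbb E\|e_{q-1}\|^2.$$
Third, (5) gives $|\langle e^2_q,z_q\rangle|\le W_q/4+(16p/\mu)\|e^2_q\|^2$.

**Summation.** The remaining dissipation in (4) satisfies $\frac34W\ge\rho V+\frac p2f(\theta)$. Unroll (4), and use (3) and $\alpha\le p/\mu$:
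$$\mathbb EV_{Q+1}+\frac p2\mathcal S[f]\le(1-\rho)^QV_1+C'\Big(\frac\alpha\Gamma+\frac{p\ell^2}{\mu}\Big)\Sigma+C'\frac{pKb^2}{\mu\rho}.$$
Here $C'$ depends only on $C_1$. Since $N\ge\kappa$,
$$\frac{p\ell^2}{\mu}=\frac\alpha\Gamma\cdot\alpha L\cdot\frac\kappa N\le\frac\alpha\Gamma,\qquad \frac{\alpha L}{\Gamma}\le\frac{cp^2\kappa}{pN}\le cp.$$
The part $2L\mathcal S[f]$ of $\Sigma$ thus contributes at most $4C'cp\,\mathcal S[f]$. The left side absorbs it when $c\le1/(8C')$.

Also $W_1\le2pf_1$, so $V_1\le12p^2f_1/(\alpha\mu)$. Therefore
$$\mathbb EV_{Q+1}\le(1-\rho)^Q\Big(\frac{12p^2f_1}{\alpha\mu}+\frac{2C'\alpha\delta^2}{p\Gamma}\Big)+\frac{2C'\alpha(\sigma^2+Kb^2)}{\Gamma\rho}+\frac{C'pKb^2}{\mu\rho}.$$
Multiply by $4\alpha\mu/p^2$, which equals $96\rho/p$ and is at most 4. Then (5) and $\alpha/(p\Gamma)\le1/(\mu N)$ give the claim. ∎

### A.2 Part Two: Proof of Lemma 2

Take $c_0\le1$. Then $\ell=\gamma L/N\le c_0/\Gamma$ and $\Gamma\ge1$. All second moments below are finite, by induction on $q$.

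A convex $L$-smooth function satisfies [19, Theorem 2.1.5]
$$\|\nabla F_n(\theta)-\nabla F_n(\theta^*)\|^2\le2L\big(F_n(\theta)-F_n(\theta^*)-\langle\nabla F_n(\theta^*),\theta-\theta^*\rangle\big).$$
Averaging over $n$ gives
$$\frac1N\sum_n\|\nabla F_n(\theta)-\nabla F_n(\theta^*)\|^2\le2Lf(\theta).\tag{6}$$

**Step 1: the exact recursion.** Split the table as $u=\hat u+\tilde u$, where $\hat u$ stores the $G$-parts of the reports and $\tilde u$ stores the $\epsilon$-parts. Products with coins are taken region by region. Put
$$D_{q,n}=(1-\chi_{q-1,n})(G_{q,n}-\hat u_{q,n}).$$

Refresh $\hat u$ in two stages. First refresh the entries with $\chi_{q-1}=1$, which currently hold $G_{q-1}$. This adds $ph_q$ to the average, where
$$h_q=\frac1\Gamma\sum_n\chi_{q-1,n}(G_{q,n}-G_{q-1,n}).$$
Row $n$ now equals $G_{q,n}-D_{q,n}$. Refreshing the entries with $\chi_q=1$ then adds
$$\frac1N\sum_n\chi_{q,n}D_{q,n}=p\bar D_q+\frac1N\sum_n(\chi_{q,n}-p)D_{q,n}.$$
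Consequently
$$\bar u_{q+1}=\beta\bar u_q+p(g_q+\beta h_q+\zeta_q+\pi_q),\tag{7}$$
where
$$\zeta_q=\bar\xi_q+\frac1\Gamma\sum_n(\chi_{q,n}-p)D_{q,n},\qquad \pi_q=\frac1\Gamma\sum_n(\tilde u_{q+1,n}-\beta\tilde u_{q,n}).$$

For $q\ge2$ we have $h_q=g_q-g_{q-1}+\eta_q+\nu_q-\nu_q'$, where
$$\eta_q=\frac1\Gamma\sum_n(\chi_{q-1,n}-p)\big(\nabla F_n(\theta_q)-\nabla F_n(\theta_{q-1})\big),$$
$$\nu_q=\frac1\Gamma\sum_n\chi_{q-1,n}\xi_{q,n},\qquad \nu'_q=\frac1\Gamma\sum_n\chi_{q-1,n}\xi_{q-1,n}.$$
For $q=1$, set these three vectors to zero and $g_0=g_1$.

Define $d_q=\alpha g_{q-1}-\gamma\bar u_q$ and $x_q=\theta_q-d_q$. Then $d_1=\alpha g_1$, and (7) gives (2) with
$$e_q=\zeta_q+\pi_q+\beta(\eta_q+\nu_q-\nu'_q).$$

**Step 2: decoupling the second visit.** Put
$$r^i_{q,n}=\|D^i_{q,n}\|+3b,\qquad R_q=\frac1N\sum_{n,i}\mathbb E(r^i_{q,n})^2,\qquad R_0=A_0=0.$$
Fix $q\ge2$. Condition on $\mathcal F_{q-1}$ and on the samples of round $q-1$. Then the numbers $r^i_{q-1,n}$ are fixed, and $\theta_q$ is a function of the independent coins $\chi_{q-1}$.

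Flipping coin $(n,i)$ changes only row $n$ of the table. It changes the $G$-part by $\pm D^i_{q-1,n}$. It changes the $\epsilon$-part by at most $3b$, accounting for the errors under the two masks and one old entry. So $\theta_q$ moves by at most $\gamma r^i_{q-1,n}/N$, and every client's gradient at $\theta_q$ moves by at most $\ell r^i_{q-1,n}$.

Fix $i$, and abbreviate $\chi_n=\chi^i_{q-1,n}$ and $r_n=r^i_{q-1,n}$. Let $\theta_q^{[n,i]}$ be the model obtained by setting coin $(n,i)$ to 1. Define
$$\phi_n=\nabla^iF_n(\theta_q)-\nabla^iF_n(\theta_{q-1}),\qquad \psi_n=\nabla^iF_n(\theta_q^{[n,i]})-\nabla^iF_n(\theta_{q-1}),$$
$$\hat\eta^i_q=\frac1\Gamma\sum_n(\chi_n-p)\psi_n.$$
Since $\psi_n$ does not depend on $\chi_n$, we have $\mathbb E[\hat\eta_q\mid\mathcal F_{q-1}]=0$.

Moreover $\chi_n(\phi_n-\psi_n)=0$ and $\|\phi_n-\psi_n\|\le\ell r_n$. Hence $\eta^i_q-\hat\eta^i_q=\frac1N\sum_n(\psi_n-\phi_n)$. Summing over regions and taking full expectations,
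$$\mathbb E\|\eta_q-\hat\eta_q\|^2\le\ell^2R_{q-1}.\tag{8}$$

Let $\partial_k$ denote the value at $\chi_k=1$ minus the value at $\chi_k=0$. For $n\ne k$, integrating over these two coins gives, under the same conditioning,
$$\mathbb E\big[(\chi_n-p)(\chi_k-p)\langle\psi_n,\psi_k\rangle\big]=p^2\beta^2\,\mathbb E\langle\partial_k\psi_n,\partial_n\psi_k\rangle\le p^2\ell^2r_nr_k.$$
Each diagonal term equals $p\beta\,\mathbb E\|\psi_n\|^2\le2p(\mathbb E\|\phi_n\|^2+\ell^2r_n^2)$. Summing over $n$, $k$ and $i$, and using (6), we get
$$\mathbb E\|\hat\eta_q\|^2\le\frac{4(A_q+A_{q-1})}{\Gamma}+3\ell^2R_{q-1}.\tag{9}$$
Set $\hat\eta_1=0$.

**Step 3: the table.** Let
$$J_q=\frac1N\sum_{n,i}\mathbb E\big[(1-\chi^i_{q-1,n})\|\hat u^i_{q,n}-\nabla^iF_n(\theta^*)\|^2\big].$$
Then $J_1=\delta^2$, and (6) gives $R_q\lesssim A_q+J_q$.

An entry with $\chi_q=0$ ends round $q$ holding $G_q$ if $\chi_{q-1}=1$, and is unchanged otherwise. Hence
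$$J_{q+1}=\beta J_q+\frac\beta N\sum_{n,i}\mathbb E\big[\chi^i_{q-1,n}\|G^i_{q,n}-\nabla^iF_n(\theta^*)\|^2\big].$$
For $q\ge2$, each summand is at most $p\sigma_i^2+p\,\mathbb E\|\nabla^iF_n(\theta_q^{[n,i]})-\nabla^iF_n(\theta^*)\|^2$. For $q=1$ it is zero. The flip bound and (6) give
$$J_{q+1}\le\beta J_q+2pA_q+2p\ell^2R_{q-1}.$$
Multiplying by $(1-\rho)^{Q-q}$ and summing yields
$$(p-\rho)\mathcal S[J]\le(1-\rho)^Q\delta^2+2p\,\mathcal S[A]+4p\ell^2\mathcal S[R].\tag{10}$$
Thus $\mathcal S[R]\lesssim\Sigma+\ell^2\mathcal S[R]$. Since $\ell\le c_0$, a small enough $c_0$ gives $\mathcal S[R]\lesssim\Sigma$.

**Step 4: the three errors.** Set
$$e^0_q=\zeta_q+\beta\nu_q,\qquad e^1_q=\beta(\hat\eta_q-\nu'_q),\qquad e^2_q=\pi_q+\beta(\eta_q-\hat\eta_q).$$
The conditional means in Definition 2 vanish by Assumption 3 and Step 2. Independence gives
$$\mathbb E\|\zeta_q\|^2\lesssim\frac{\sigma^2+R_q}{\Gamma},\qquad \mathbb E\|\nu_q\|^2\le\frac{\sigma^2}{\Gamma},\qquad\mathbb E\|\nu'_q\|^2\le\frac{\sigma^2}{\Gamma}.$$
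Only $\Gamma_q^i$ entries of $\tilde u^i$ change in round $q$, so $\|\pi^i_q\|\le b(1+2\Gamma^i_q/\Gamma)$. Since $\mathbb E(\Gamma^i_q)^2\le6\Gamma^2$, we have $\mathbb E\|\pi_q\|^2\lesssim Kb^2$.

Apply $\mathcal S$ to these bounds and to (8) and (9). With $\mathcal S[R]\lesssim\Sigma$ and $\ell^2\le1/\Gamma$, this proves (3). ∎

### A.3 Part Three: Proof of Lemma 3

In this part, $q$ indexes cycles. Let $v_q$ be the direction (1) in the trained round, so that $\bar u_{q+1}=\beta\bar u_q+pv_q$.

The non-trained rounds move the model by $d'_{q+1}=-\gamma(H-1)\bar u_{q+1}$. Since $(H-1)p=\beta$,
$$\theta_{q+1}=\theta_q-\alpha v_q+d'_{q+1},\qquad d'_{q+1}=\beta(d'_q-\alpha v_q),\qquad d'_1=0.$$
This is exactly Nesterov's method with gradient estimate $v_q$.

Split the reports and the table as in A.2. This gives $v_q=g_q+\zeta_q+\pi_q$, where $g_q+\zeta_q$ is formula (1) applied to the $G$-parts, and $\|\pi^i_q\|\le3b$. Uniform sampling gives $\mathbb E[\zeta_q\mid\mathcal F_q]=0$.

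Put $J_q=\frac1N\sum_n\mathbb E\|\hat u_{q,n}-\nabla F_n(\theta^*)\|^2$. The variance bound for sampling without replacement, together with (6), gives
$$\mathbb E\|\zeta_q\|^2\le\frac{\sigma^2}{N}+\frac{2(A_q+J_q)}{\Gamma}.$$
Also $J_1=\delta^2$ and $J_{q+1}\le\beta J_q+pA_q$. Summing as in (10) yields $\mathcal S[\mathbb E\|\zeta\|^2]\lesssim\Sigma/\Gamma$.

Finally, set $\zeta_0=\pi_0=0$, $d_q=d'_q-\alpha(\zeta_{q-1}+\pi_{q-1})$ and $x_q=\theta_q-d_q$. Then (2) and (3) hold with
$$e^0_q=(1+\beta)\zeta_q,\qquad e^1_q=-\beta\zeta_{q-1},\qquad e^2_q=(1+\beta)\pi_q-\beta\pi_{q-1}.\qquad∎$$

### A.4 Part Four: Proofs of the lower bounds

In both instances $\theta^*=0$ and $\|\theta_1\|=1$. Every region $i>1$ has loss $\frac\mu2\|\theta^i\|^2$ and starts at zero, so it stays at zero.

**Proof of Theorem 3.** Let $T_k$ be the Chebyshev polynomial of degree $k$ shifted to $[\mu,L]$, and let $\lambda_1,\dots,\lambda_{Q+1}$ be the zeros of $T_{Q+1}$. Region 1 has one coordinate of curvature $\lambda_j$ for each $j$, starting at $(2Q+2)^{-1/2}$. It has one more coordinate of curvature $\mu$, starting at $2^{-1/2}$.

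Fix the masks. A coordinate of curvature $\lambda$ equals its initial value times a polynomial $P(\lambda)$. Normalize the table entries in the same way. We claim that, whenever region 1 has been trained in exactly $k$ rounds:

- $P$ has degree $k$ and leading coefficient $(-1)^ka$, with $a\ge(\gamma s)^k$;
- all table entries have degree at most $k$, and the coefficient of $\lambda^k$ in $(-1)^{k-1}\bar u$ is nonnegative.

This holds for $k=0$. A non-trained round adds $-\gamma\bar u$, which cannot decrease $a$. A trained round introduces the reports $\lambda P(\lambda)$, of degree $k+1$, and multiplies the leading coefficient by $-\gamma\omega^1_q\Gamma^1_q$. Since $\omega^1_q\Gamma^1_q\ge s$, the claim follows. If $k=0$ at the end, the error is still 1, so assume $k\ge1$.

*Case 1: $\gamma s(L-\mu)\ge4$.* Under the uniform measure on the $\lambda_j$, the polynomials $T_0,\dots,T_Q$ are orthogonal. The polynomial $T_k$ has mean square $1/2$ and leading coefficient $\frac12\big(4/(L-\mu)\big)^k$. Hence
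$$\|\theta_{Q+1}\|^2\ge\frac1{2(Q+1)}\sum_jP(\lambda_j)^2\ge a^2\Big(\frac{L-\mu}4\Big)^{2k}\ge1.$$

*Case 2: $\gamma s(L-\mu)<4$.* Consider the normalized coordinate of curvature $\mu$. As long as it has stayed in $[1/2,3/2]$, its reports and table entries lie in $[0,3\mu/2]$. It therefore moves by at most $3\gamma\mu$ per round. Since $3\gamma\mu Q\le1/2$, it stays in that interval throughout. Thus $\|\theta_{Q+1}\|^2\ge\frac12\cdot\frac14$. ∎

**Proof of Lemma 4.** Put $\kappa'=\kappa/N\ge9$ and $k=\lfloor(\sqrt{\kappa'}-1)/2\rfloor\ge1$. Let $\lambda_0,\dots,\lambda_k$ be the extremal points of the degree-$k$ Chebyshev polynomial on $[\mu,L/N]$, and let $B_0,\dots,B_k$ be their Lagrange basis. The signs of $B_j(0)$ alternate, so interpolating that polynomial gives
$$\Lambda:=\sum_j|B_j(0)|=\cosh\Big(k\ln\frac{\sqrt{\kappa'}+1}{\sqrt{\kappa'}-1}\Big)\le\cosh1<2.$$

Region 1 has coordinates $t_{n,j}$, and the loss of client $n$ on it is $\frac N2\sum_j\lambda_jt_{n,j}^2$. Assumption 2 holds. Start from $t_{n,j}^2=|B_j(0)|/(N\Lambda)$.

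Suppose client $n$ trains region 1 at most $k$ times. Then its coordinates are multiplied by $P(\lambda_j)$ for some polynomial with $\deg P\le k$ and $P(0)=1$. By Cauchy–Schwarz,
$$1=\Big(\sum_jB_j(0)P(\lambda_j)\Big)^2\le\Lambda\sum_j|B_j(0)|\,P(\lambda_j)^2.$$
This client therefore contributes at least $1/(N\Lambda^2)>1/(4N)$ to the final squared error.

For that error to fall below $1/8$, more than $N/2$ clients must each train region 1 at least $k+1\ge\sqrt{\kappa'}/3$ times. Hence $\sum_q\Gamma^1_q\ge\sqrt{N\kappa}/6$. ∎
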